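# Cross-Entropy between Probabilistic Context-Free Grammars and Unambiguous Probabilistic Finite Automata by Matrix Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a result of Nederhof and Satta: the cross-entropy between a probabilistic context-free grammar and an unambiguous probabilistic finite automaton, taken over the accepted strings, is a finite sum with one term per transition. The coefficients come from the least solutions of a polynomial system and a linear system. The proof substitutes block triangular matrices for the terminals of the grammar. It needs no intersection grammar and no factorization of derivations into inner and outer parts.

## 1 Introduction

A probabilistic context-free grammar (PCFG) can describe the nested structure of sentences, while a probabilistic finite automaton (PFA) is much cheaper to run. In applications such as speech recognition, a grammar is therefore often replaced by an automaton, for instance an $n$-gram model (Stolcke and Segal, 1994). The loss is measured by the Kullback-Leibler (KL) distance. The part of this distance that depends on the probabilities in the automaton is the cross-entropy.

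The cross-entropy is a sum over infinitely many strings. Nederhof and Satta (2004) showed that for a deterministic automaton, or more generally an unambiguous one, it reduces to a finite sum over transitions, with coefficients determined by fixed-point equations. Their proof builds the intersection grammar of Bar-Hillel et al. (1964) and matches its derivations with pairs of a derivation and a computation. It then factorizes derivations to obtain expected frequencies, and rewrites the cross-entropy in terms of these. See (Nederhof, 2005; Nederhof and Satta, 2008) for further developments.

The shortest alternative known to us uses the expectation semiring of Eisner (2001). This semiring was applied to the relative entropy of unambiguous automata by Cortes et al. (2008) and to derivation forests by Li and Eisner (2009). Using it for the weights of the intersection grammar removes the frequencies from the argument. One still needs the correctness of weighted intersection, proved in detail by Pasti et al. (2023), and fixed-point equations for the total weights of the resulting grammar.

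In this paper we show that the fixed-point equations of the *input* grammar suffice. Their usual proof never exchanges two factors, so they remain true when terminals are replaced by matrices. For a suitable choice of matrices, the cross-entropy can be read off from the least solution.

The ingredients are not new. Substituting matrices into a grammar goes back to work on Hadamard products by Schützenberger (1962). The fixed-point property is standard for continuous semirings (Kuich, 1997), and we prove the case we need. Our block matrices are the usual representation of dual numbers, and they multiply as in Eisner's semiring. Related linear systems for expectations appear in (Stolcke and Segal, 1994) and, for probabilistic pushdown automata, in (Esparza et al., 2005). Our contribution is the short proof obtained by combining these ideas.

Section 2 fixes notation. Section 3 evaluates a grammar on matrices, Section 4 chooses the matrices, and Section 5 completes the proof. Section 6 relates the result to its original formulation and discusses exact computation. We conclude in Section 7.

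## 2 Preliminaries

We calculate in $[0,\infty]$, with $0\cdot\infty=0$ and $\log\frac10=\infty$. Logarithms are to base 2. Countable sums may be reordered freely, products distribute over them, and both operations are monotone. The same holds for matrices over $[0,\infty]$, ordered entrywise.

A PCFG $G_p$ has disjoint finite sets $\Sigma$ of terminals and $N$ of nonterminals, a start symbol $S\in N$, and finitely many rules $A\to\alpha$, with $A\in N$ and $\alpha\in(\Sigma\cup N)^*$. Each rule has a probability $p_G(A\to\alpha)\in[0,1]$. Empty and cyclic rules are allowed.

Let $D_X$ be the set of parse trees with root $X$. A tree $d$ has a weight $p_G(d)$ and a yield $y(d)\in\Sigma^*$.

- For $a\in\Sigma$, the only tree in $D_a$ is a leaf, with weight 1, yield $a$ and height 0.
- For $A\in N$, a tree in $D_A$ consists of a rule $A\to X_1\cdots X_m$ and trees $d_i\in D_{X_i}$. Its weight is $p_G(A\to X_1\cdots X_m)\prod_i p_G(d_i)$ and its yield is $y(d_1)\cdots y(d_m)$. Its height is one more than the greatest height of the $d_i$, or 1 if $m=0$.

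The language $L(G)$ is the set of yields of trees in $D_S$, and $p_G(w)$ is the total weight of the trees in $D_S$ with yield $w$.

A PFA $M_p$ has a finite set $Q$ of states, an initial state $q_0$, final states $Q_f\subseteq Q$, and transitions $T\subseteq Q\times\Sigma\times Q$ with probabilities $p_M(\tau)\in[0,1]$. A path is *accepting* if it leads from $q_0$ to a final state, and $L(M)$ is the set of strings read by accepting paths. We assume that the automaton is *unambiguous*: no string has two accepting paths. Every deterministic automaton is unambiguous. For $w\in L(M)$, the value $p_M(w)$ is the product of the probabilities along its accepting path.

The *cross-entropy* is

$$H(G_p\,\|\,M_p)=\sum_{w\in L(M)}p_G(w)\log\frac1{p_M(w)}. \tag{1}$$

This is the usual definition when $L(G)\subseteq L(M)$. Otherwise it is the restriction to $L(G)\cap L(M)$ used by Nederhof and Satta (2004).

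A model is *consistent* if its string probabilities sum to 1. A PCFG is *proper* if the rule probabilities of each nonterminal sum to 1. The proof uses neither property.

## 3 Expectation of matrix products

Assign a square matrix $P_a$ to each terminal $a$, all of the same size. For a string $\alpha=X_1\cdots X_m$ we write $P_\alpha=P_{X_1}\cdots P_{X_m}$, the empty product being the identity. For a nonterminal $X$ we define

$$P_X=\sum_{d\in D_X}p_G(d)\,P_{y(d)}. \tag{2}$$

Equation (2) holds trivially for terminals as well.

The trees in $D_A$ with top rule $A\to X_1\cdots X_m$ contribute to $P_A$ the probability of that rule times

$$\sum_{d_1\in D_{X_1},\,\dots,\,d_m\in D_{X_m}}\bigl(p_G(d_1)P_{y(d_1)}\bigr)\cdots\bigl(p_G(d_m)P_{y(d_m)}\bigr)=P_{X_1}\cdots P_{X_m}.$$

Summing over the rules for $A$ gives

$$P_A=\sum_{A\to\alpha}p_G(A\to\alpha)\,P_\alpha\qquad(A\in N). \tag{3}$$

Now restrict (2) to trees of height at most $k$, and call the result $P^{(k)}_X$. Then $P^{(0)}_A=0$, and by the same calculation $P^{(k+1)}_A$ is the right-hand side of (3) evaluated at the matrices $P^{(k)}_X$. By monotonicity and induction, every solution of (3) bounds all the $P^{(k)}_A$, and hence bounds their limit $P_A$. Thus *the matrices $P_A$ form the least solution of (3)*.

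## 4 Cost of strings

Let $c:T\to[0,\infty]$ assign a cost to each transition. Let $\mathrm{cost}(w)$ be the sum of the costs along the accepting path of $w$, and 0 if there is no such path. We express this function by a matrix product.

For $Q\times Q$ matrices $U$ and $V$, write

$$\langle U,V\rangle=\begin{pmatrix}U&V\\0&U\end{pmatrix},\qquad\text{so that}\qquad\langle U,V\rangle\langle U',V'\rangle=\langle UU',\,VU'+UV'\rangle .$$

Suppose that $P_X=\langle U_X,V_X\rangle$ for each symbol of $\alpha=X_1\cdots X_m$. Repeated multiplication gives $P_\alpha=\langle U_\alpha,V_\alpha\rangle$, where

$$U_\alpha=U_{X_1}\cdots U_{X_m},\qquad V_\alpha=\sum_{\alpha=\beta X\gamma}U_\beta V_XU_\gamma . \tag{4}$$

The last sum has one term for each position in $\alpha$.

For a terminal $a$ we choose $P_a=\langle U_a,V_a\rangle$ as follows. If $(s,a,t)\in T$, then $U_a[s,t]=1$ and $V_a[s,t]=c(s,a,t)$. All other entries are 0.

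For $w\in\Sigma^*$, entry $[s,t]$ of the $i$-th term of $V_w$ sums the cost of the $i$-th transition over all paths from $s$ to $t$ that read $w$. So $V_w[s,t]$ is the total cost of these paths. Since $w$ has at most one accepting path,

$$\mathrm{cost}(w)=\sum_{t\in Q_f}V_w[q_0,t]. \tag{5}$$

## 5 Cross-entropy

We apply Section 3 to the matrices of Section 4. By (2), each $P_A$ has the form $\langle U_A,V_A\rangle$, and $V_S=\sum_w p_G(w)V_w$. With (5) we obtain

$$\sum_w p_G(w)\,\mathrm{cost}(w)=\sum_{t\in Q_f}V_S[q_0,t]. \tag{6}$$

By (4), the diagonal and upper right blocks of (3) are

$$U_A=\sum_{A\to\alpha}p_G(A\to\alpha)\,U_\alpha, \tag{7}$$

$$V_A=\sum_{A\to\beta X\gamma}p_G(A\to\beta X\gamma)\,U_\beta V_XU_\gamma, \tag{8}$$

where (8) sums over the rules for $A$ and the positions in their right-hand sides. The $U_A$ form the least solution of (7), by Section 3 applied to the $U_a$ alone. With the $U_A$ fixed, the $V_A$ form the least solution of (8). Indeed, any solution $V'_A$ of (8) gives a solution $\langle U_A,V'_A\rangle$ of (3), so $V_A\le V'_A$.

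System (8) is linear, and it remains to write down its solution. We index vectors by the set of triples $I=Q\times(\Sigma\cup N)\times Q$, which contains $T$. Let $v[s,X,t]=V_X[s,t]$, and regard $c$ as a column vector that is 0 outside $T$. Let $e$ be the row vector that is 1 at the triples $(q_0,S,t)$ with $t\in Q_f$, and 0 elsewhere. Define the $I\times I$ matrix $J$ by

$$J[(s,A,t),(s',X,t')]=\sum_{\beta,\gamma\,:\,A\to\beta X\gamma}p_G(A\to\beta X\gamma)\,U_\beta[s,s']\,U_\gamma[t',t], \tag{9}$$

with zero rows at the triples whose middle symbol is a terminal.

Together with the given values of the $V_a$, system (8) reads $v=c+Jv$. Its least solution is $J^*c$, where $J^*=\sum_{k\ge0}J^k$. This is because $J^*c$ is a solution, and repeated substitution shows that every solution bounds its partial sums. Putting $o=eJ^*$, we turn (6) into

$$\sum_w p_G(w)\,\mathrm{cost}(w)=eJ^*c=\sum_{\tau\in T}o[\tau]\,c(\tau). \tag{10}$$

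By the same argument for row vectors, $o$ is the least solution of $o=e+oJ$. It does not depend on $c$.

For $c(\tau)=\log\frac1{p_M(\tau)}$, the left-hand side of (10) is the cross-entropy (1). If instead $c$ is 1 at one transition and 0 elsewhere, then $\mathrm{cost}(w)$ counts the uses of that transition. We have proved the following.

> **Theorem** (Nederhof and Satta, 2004). For every PCFG $G_p$ and every unambiguous PFA $M_p$, the cross-entropy (1) satisfies, in $[0,\infty]$,
>
> $$H(G_p\,\|\,M_p)=\sum_{\tau\in T}o[\tau]\,\log\frac1{p_M(\tau)}. \tag{11}$$
>
> Here $o$ is the least solution of the linear system $o=e+oJ$, and $J$ is obtained by (9) from the least solution of (7). The coefficient $o[\tau]$ does not depend on $p_M$. It equals the expected frequency $\sum_{w\in L(M)}p_G(w)f(\tau;w)$, where $f(\tau;w)$ counts the occurrences of $\tau$ on the accepting path of $w$.

## 6 Discussion

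Nothing in this section is needed for the proof above.

**The original coefficients.** Nederhof and Satta state (11) with the *outer values* of an intersection grammar in place of $o$. We check that these are the same numbers. Their grammar has a start symbol $S_\cap$, the triples in $I$ as further nonterminals, and the following rules:

- $S_\cap\to(q_0,S,t)$ for $t\in Q_f$, with weight 1;
- $(s,a,t)\to a$ for $(s,a,t)\in T$, with weight 1;
- $(s_0,A,s_m)\to(s_0,X_1,s_1)\cdots(s_{m-1},X_m,s_m)$ for each rule $A\to X_1\cdots X_m$ and all states $s_0,\dots,s_m$, with the probability of that rule as weight.

The *inner value* of a triple is the total weight of the trees rooted at it. Apply Section 3 to this grammar, with every terminal replaced by the number 1. The equations for the triples are (7) and the definition of the $U_a$, written entrywise. So the inner value of $(s,X,t)$ is $U_X[s,t]$.

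The outer value of $\xi\in I$ is the total weight of the trees with root $S_\cap$ that are complete except for one unexpanded leaf $\xi$. Follow the path from the root to that leaf. The first step contributes an entry of $e$. Each later step contributes the entry (9) of $J$, once we sum over the rule, the position of the child and the subtrees of its siblings. The outer value is therefore $\sum_k(eJ^k)[\xi]=o[\xi]$.

**Kullback-Leibler distance.** Let $G_p$ be consistent, and suppose that $H(G_p)=\sum_{w\in L(M)}p_G(w)\log\frac1{p_G(w)}$ is finite. The KL distance over the same strings is then (11) minus $H(G_p)$. One computation of $o$ thus suffices to compare all choices of $p_M$ on a given automaton.

The first model may itself be a PFA, ambiguous or not. We view it as a PCFG with a rule $s\to at$ for each transition $(s,a,t)$, with the same probability, and a rule $s\to\varepsilon$ with probability 1 for each final state $s$. Then (7) is linear as well. This also gives the entropy of an unambiguous PFA, as its cross-entropy with itself.

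**Exact computation.** Given $J$, elimination computes $J^*$ with $O(|I|^3)$ additions, multiplications and scalar closures (Lehmann, 1977). The closure of $r$ is $1/(1-r)$ for $r<1$, and $\infty$ otherwise.

For rational rule probabilities, the whole computation can be made exact. By the quantifier elimination of Tarski (1951), a real number that is first-order definable in the ordered field of reals is algebraic, and a polynomial and an isolating interval for it can be computed from the formula. If we encode $\infty$ by $-1$, then the order and arithmetic of $[0,\infty]$ are first-order definable. So are the least solutions of (7) and of $o=e+oJ$. Hence each $o[\tau]$ is either $\infty$ or algebraic, and can be determined effectively. Esparza et al. (2005) use the theory of the reals in a similar way. For fast numerical solution of (7) with deterministic automata, see (Etessami et al., 2013).

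**The nonlinear system is needed.** The closed form cannot in general be obtained by linear algebra over the rationals, or even by radicals. We show this with a quintic borrowed from Etessami and Yannakakis (2009). Take the proper PCFG with rules

$$S\to Ab\ \ (1),\qquad A\to AAAAA\ \ (\tfrac16),\qquad A\to\varepsilon\ \ (\tfrac12),\qquad A\to a\ \ (\tfrac13).$$

By Section 3, the total weight of $D_A$ is the least solution of $z=\frac16z^5+\frac56$. This is 1, since $z^5-6z+5=(z-1)(z^4+z^3+z^2+z-5)$, so the grammar is consistent. By (8) for a one-state automaton, the expected number of $a$'s is the least solution of $\ell=\frac56\ell+\frac13$, which is 2. Replacing $a$ by 0 and $b$ by 1 in (3) shows that $x=p_G(b)$ satisfies $x=\frac16x^5+\frac12$.

Let the PFA have the single final state $q_2$. Give probability $\frac12$ to the transitions $(q_0,a,q_1)$, $(q_1,a,q_1)$ and $(q_1,b,q_2)$. Give probability $\frac14$ to $(q_0,b,q_2)$ and $(q_0,b',q_2)$, where $b'$ is a third terminal. This PFA is deterministic and consistent, and it accepts all of $L(G)$.

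We have $\log\frac1{p_M(a^nb)}=n+1$ for $n\ge1$, and $\log\frac1{p_M(b)}=2$. Therefore $H(G_p\,\|\,M_p)=3+x$. The number $x$ is a root of $x^5-6x+3$, which is irreducible by Eisenstein's criterion and has exactly three real roots. Its Galois group is thus $S_5$, and this cross-entropy is not expressible by radicals.

## 7 Conclusions

We have derived the closed form for the cross-entropy between a PCFG and an unambiguous PFA from two facts: the fixed-point equations (3) and the product rule (4). The original proof already relies on the scalar case of the first, for its inner values, and the matrix case is no harder to prove. The intersection grammar, the correspondence between its derivations and those of the input, and the inner–outer factorization are no longer needed. Expected frequencies appear as a consequence. Improper or inconsistent models, empty and cyclic rules, and infinite values require no separate treatment.
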